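# The Price of Conservative Updating in Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who underreacts to information can learn the best mixture of her candidate processes, whereas a Bayesian learns only the best candidate. We determine how reliably she can do so. Take a finite, full-support model whose best mixture is not itself a candidate, and fix a small error tolerance. For every deterministic sequence of updating weights in $(0,1]$ under which predictions converge to the best mixture, the probability of a mistake after $n$ observations is at least

$$\exp\Big(-n\,e^{-(1+o(1))\sqrt{2\log R\,\log n}}\Big)$$

along a subsequence. Here $R>1$ measures the time needed to recover from misleading evidence. Explicit weights attain this rate, constant included. The weights $1/n$ give only $\exp(-n^{1/R+o(1)})$.

## 1 Introduction

People often move their beliefs less than Bayes' rule prescribes (Phillips and Edwards, 1966). Bervoets, Faure and Renou (2025), henceforth BFR, show that this can help an agent whose model is wrong. Their agent replaces her belief with a weighted average of that belief and its Bayesian update, with weight $\gamma_n$ on the update in period $n$. If the weights vanish at a suitable speed, her predictions converge to the best mixture of her candidate processes. In the limit she does as well as a Bayesian who entertains every mixture.

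This paper asks how far that equivalence extends. The Bayesian who entertains every mixture makes mistakes with exponentially small probability. Frick, Iijima and Ishii (2024) show that such rates govern welfare comparisons between learning rules. BFR leave open how to carry that analysis over to their rule.

We work in BFR's finite setting and assume that the best mixture is not a candidate. This is exactly the case in which it predicts strictly better than every candidate. Fix a small tolerance, and write the probability of a larger prediction error in period $n$ as $e^{-I_n}$. Our main result, Theorem 1, covers all deterministic weights in $(0,1]$ that vanish and have an infinite sum. No other deterministic weights in $(0,1]$ learn the best mixture. The theorem shows that $I_n/n\to0$, and that the best rate sustainable over all large $n$ is

$$I_n=n\exp\Big(-(1+o(1))\sqrt{2\log R\,\log n}\Big).$$

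The weights $\gamma_n=\min\{1,\,n^{-1}e^{\sqrt{2\log R\,\log n}}\}$ attain it.

Informally, the agent faces two risks. Suppose she wants a mistake to be as unlikely as a prescribed string of $n/L$ observations, where $L=L(n)$.

- *Recent impressions.* A string of $n/L$ recent observations must carry bounded weight. So her total weight cannot be much larger than $L$.
- *First impressions.* Misleading early data push a useful candidate exponentially close to zero. In the worst case it returns only when the total weight has been multiplied by $R$. So the first $n/L$ observations may carry at most a fraction $1/R$ of the total.

These requirements balance when $L(n)\approx R\,L(n/L(n))$, that is, when $\log L\approx\sqrt{2\log R\,\log n}$.

The usual differential-equation approximation covers stretches of bounded total weight, and first impressions last much longer. We instead divide log-beliefs by the total weight. The rescaled process follows a piecewise linear path, along which predictions jump between the best mixtures of sub-models. The most damaging early evidence can be taken to be an i.i.d. sample from a false distribution. This identifies $R$ and makes the upper and lower bounds meet.

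For an illustration, take one of BFR's examples. A coin lands heads with probability $2/3$, and the agent believes this probability is $3/4$ or $1/4$. Here $R=4$. With weights $n^{-\alpha}$ and $0<\alpha<1$, $I_n$ has order $n^\alpha$. At $\alpha=1$ it collapses to $n^{1/4+o(1)}$, and multiplying the weights by a constant does not change that exponent.

Two further results complete the picture. When the truth is a mixture of candidates, the Bayesian who entertains every mixture eventually earns strictly more than the conservative agent in every nontrivial finite decision problem with a unique optimal act (Theorem 3). When the best belief is unique and interior, weights that depend on the current belief restore exponential decay (Proposition 2).

Besides BFR, the closest works are Martin (2012), on almost sure rates for the same recursion, and Hult et al. (2025), on large deviations of stochastic approximations over stretches of bounded weight. Section 5 discusses them and credits the ideas we borrow.

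## 2 The Problem

The sets $X$ and $\Theta$ are finite, with $|X|\ge2$. Observations $x_1,x_2,\dots$ are i.i.d. with law $p^*\in\Delta(X)$ and generate the filtration $(\mathcal F_n)$. The candidates are $\mathcal P=\{p_\theta:\theta\in\Theta\}\subset\Delta(X)$. All these distributions have full support. Let $\mu>0$ be the smallest of the numbers $p^*(x)$ and $p_\theta(x)$, and put $\beta=\log(1/\mu)$.

For $q\in\mathbf S=\Delta(\Theta)$, write $p_q=\sum_\theta q_\theta p_\theta$. Starting from a full-support prior $q_0$, the agent updates by

$$q_{n,\theta}=q_{n-1,\theta}\Big(1-\gamma_n+\gamma_n\frac{p_\theta(x_n)}{p_{q_{n-1}}(x_n)}\Big),\qquad \gamma_n\in(0,1].\tag{C-Bay}$$

Put $\Gamma_n=\sum_{k\le n}\gamma_k$. The weights are **admissible** if they are deterministic, $\gamma_n\to0$ and $\Gamma_n\to\infty$. They are **regular** if, in addition, they are nonincreasing and $\sum_ne^{-c/\gamma_n}<\infty$ for all $c>0$. Let $N(t)=\min\{n\ge0:\Gamma_n\ge t\}$, so that $t\le\Gamma_{N(t)}<t+1$.

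Products and ratios in $\mathbb R^X$ are taken coordinatewise, and $e_x$ is the $x$-th unit vector. Define $V(q)=\langle p^*,\log p_q\rangle$. For nonempty $A\subseteq\Theta$, let $V_A=\max_{\Delta(A)}V$. By strict concavity of the logarithm, all maximizers induce the same mixture $\bar p_A$. The best mixture is $\bar p=\bar p_\Theta$.

We use two facts repeatedly. First, for $q\in\Delta(A)$, the first-order conditions give

$$p_q=\bar p_A\iff\langle p_\theta,p^*/p_q\rangle\le1\ \text{ for all }\theta\in A,\tag{1}$$

and in that case equality holds on the support of $q$. Second, Jensen's inequality gives

$$\langle\bar p_A,p^*/p_q\rangle\ge e^{V_A-V(q)}\qquad\text{for all }q\in\mathbf S.\tag{2}$$

For $q\in\Delta(A)$, the left side of (2) is thus at least one, with equality only if $p_q=\bar p_A$.

The agent's prediction error is $D(q)=V_\Theta-V(q)$. BFR's Theorem 1 states that $D(q_n)\to0$ almost surely for admissible weights satisfying the summability condition above. Bayesian beliefs concentrate on the best individual candidates (Berk, 1966). Unless stated otherwise, we assume that mixing helps:

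$$\bar p\notin\mathcal P.\tag{M}$$

Let $\varepsilon_0=\min\{V_\Theta-V_A:\bar p_A\ne\bar p\}>0$. We fix a tolerance $\varepsilon\in(0,\varepsilon_0)$ and study

$$\pi_n=\mathbb P(D(q_n)>\varepsilon),\qquad I_n=-\log\pi_n.$$

## 3 Underreaction and Mistakes

We first define $R$. Let $a_n=\sum_{k\le n}\gamma_k\,e_{x_k}/p_{q_{k-1}}$. The likelihood ratios in (C-Bay) lie in $[\mu,1/\mu]$, so Taylor's formula gives, uniformly over histories,

$$\log q_{n,\theta}=\langle p_\theta,a_n\rangle-\Gamma_n+O\Big(1+\sum_{k\le n}\gamma_k^2\Big).\tag{3}$$

For admissible weights the remainder is $o(\Gamma_n)$. Hence $a_n/\Gamma_n$ approaches the set

$$\mathcal B=\{b\in\mathbb R_+^X:\max_\theta\langle p_\theta,b\rangle=1\}.$$

Write $A(a)=\arg\max_\theta\langle p_\theta,a\rangle$ and $w_A=p^*/\bar p_A$. In view of (3), $A(a)$ lists the candidates that have not been discredited.

**Definition 1.** The *recovery path* from $b\in\mathcal B$ starts at time $t_0=1$ with $a(1)=b$. Given $t_j$, put $A_j=A(a(t_j))$ and let

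$$a(t)=a(t_j)+(t-t_j)\,w_{A_j}$$

up to the last time $t_{j+1}\le\infty$ at which this line satisfies $\max_\theta\langle p_\theta,a(t)\rangle\le t$. Let $\tau(b)$ be the first $t_j$ with $\bar p_{A_j}=\bar p$. The *recovery factor* is $R=\sup_{b\in\mathcal B}\tau(b)$.

We call $z_\theta(t)=t-\langle p_\theta,a(t)\rangle$ the *deficit* of $\theta$. Lemma 1 shows that the path has finitely many legs and that $1<R<\infty$. The factor $R$ depends only on $p^*$ and $\mathcal P$.

**Example 1.** Let $\Theta=\{\theta,\theta'\}$ and $\Lambda=p_{\theta'}/p_\theta$. If $A(b)=\{\theta\}$, then $bp_\theta$ is a probability vector, and the deficit of $\theta'$ is $1-\langle bp_\theta,\Lambda\rangle$. Its largest value is $1-\min\Lambda$, and it falls at rate $\langle p^*,\Lambda\rangle-1$. Maximizing over the two orderings of the candidates,

$$R=\max\frac{\langle p^*,\Lambda\rangle-\min\Lambda}{\langle p^*,\Lambda\rangle-1}.$$

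For the coin of the introduction the two values are $4$ and $8/5$. In general, $R\to\infty$ as $p^*$ approaches one candidate along the segment between them.

**Example 2.** In BFR's Example 1, $p^*$ is uniform on three points, and the candidates are $\frac15(1,2,2)$, $\frac15(2,1,2)$ and $\frac15(2,2,1)$. By symmetry take $b_1\le b_2\le b_3$. The initial deficits satisfy $0=z_1\le z_2\le z_3$ and $z_2+z_3=(1-b_1)/2$. Positive deficits fall at rate $1/6$ while only the first candidate is active, and at rate $1/18$ while two are. So $\tau(b)=1+6z_2+18(z_3-z_2)$. This gives $R=10$, attained at $b=(0,0,5/2)$.

Define the *inefficiency* $\ell$ and the *growth index* $\sigma$ of admissible weights by

$$\ell=\limsup_{n\to\infty}\frac{\log(n/I_n)}{\sqrt{\log n}},\qquad\sigma=\limsup_{n\to\infty}\frac{\log\Gamma_n}{\sqrt{\log n}}\in[0,\infty].$$

**Theorem 1.** *Assume (M) and $0<\varepsilon<\varepsilon_0$.*

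*(i) For all admissible weights, $I_n=O(n/\log\Gamma_n)$. In particular, $I_n/n\to0$.*

*(ii) For all admissible weights,*

$$\ell\ \ge\ \max\Big\{\sigma,\frac{2\log R}{\sigma}\Big\}\ \ge\ \sqrt{2\log R},$$

*where the maximum is infinite if $\sigma\in\{0,\infty\}$.*

*(iii) For each $\sigma\in(0,\infty)$, the weights*

$$\gamma_n=\min\big\{1,\ e^{\sigma\sqrt{\log n}}/n\big\}\tag{4}$$

*are regular, have growth index $\sigma$, and satisfy*

$$\lim_{n\to\infty}\frac{\log(n/I_n)}{\sqrt{\log n}}=\max\Big\{\sigma,\frac{2\log R}{\sigma}\Big\}.$$

*Hence the smallest inefficiency of admissible weights is exactly $\sqrt{2\log R}$.*

Parts (i) and (ii) need no monotonicity and allow the weights to be tailored to $p^*$. Part (i) holds at every large $n$. The sharp bound in (ii) holds along a subsequence.

The growth index depends on the weights alone. So the theorem also describes the options of an agent who does not know $p^*$. Any admissible sequence is matched or beaten, in terms of $\ell$ and in all problems at once, by one member of the family (4). No sequence is optimal for two problems with different recovery factors.

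Part (iii) follows from bounds that separate the two risks.

**Theorem 2.** *Assume (M) and $0<\varepsilon<\varepsilon_0$, and let the weights be regular. For $0<\eta<\min\{1/R,1-1/R\}$, there are $c,C>0$ such that, for all large $n$,*

$$c\min\Big\{N\big((\tfrac1R-\eta)\Gamma_n\big),\ \frac1{\gamma_{N((1-\eta)\Gamma_n)}}\Big\}\le I_n\le C\min\Big\{N\big((\tfrac1R+\eta)\Gamma_n\big),\ \frac1{\gamma_n}\Big\}.$$

**Corollary 1.** *Assume (M) and $0<\varepsilon<\varepsilon_0$. If $\gamma_n=n^{-\alpha}$ with $0<\alpha<1$, then $I_n\asymp n^\alpha$. If $\gamma_n=\min\{1,\kappa/n\}$ with $\kappa>0$, then $I_n=n^{1/R+o(1)}$.*

Indeed, for fixed $\rho\in(0,1)$, $N(\rho\Gamma_n)$ has order $n$ in the first case and $n^\rho$ in the second. By Example 1, the exponent $1/R$ can be arbitrarily small, even with two candidates and two signals.

## 4 Discussion

### 4.1 Welfare

We read $x$ as a payoff-relevant outcome, which is the first of BFR's two interpretations. A *decision problem* is a finite set of acts $f\in\mathbb R^X$ with a unique maximizer $f^*$ of $\langle p^*,f\rangle$. It is *nontrivial* if $f^*$ fails to be optimal under some $p_\theta$. In period $n$ the agent picks an act $f_n$ that is optimal under her prediction. Her expected loss is $W_n=\mathbb E\langle p^*,f^*-f_n\rangle$. Let $W_n^B$ be the corresponding loss of a Bayesian with a full-support prior on $\operatorname{co}\mathcal P$.

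**Theorem 3.** *Suppose $p^*\in\operatorname{co}\mathcal P$, with or without (M). For all admissible weights and every nontrivial decision problem,*

$$\lim_{n\to\infty}\frac1n\log W_n=0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\log W_n^B<0.$$

*In particular, $W_n>W_n^B$ for all large $n$.*

This leaves intact BFR's comparison with a Bayesian confined to $\mathcal P$. It shows that underreaction is an imperfect substitute for a richer model.

When $p^*\in\operatorname{co}\mathcal P\setminus\mathcal P$, Theorems 1 and 2 also translate into losses. Every decision problem has $W_n\le C\pi_n$ for a small enough tolerance, because $f^*$ is chosen whenever the prediction is close to $p^*$. Conversely, given $\varepsilon$, choose $\delta>0$ such that $D(q)>\varepsilon$ implies $\|p_q-p^*\|_\infty>\delta$. Offer the act $0$ and the bets $\pm(e_x-p^*(x)\mathbf 1)-\delta\mathbf 1$ for $x\in X$. A mistaken agent takes a bet and loses $\delta$ in expectation, so $W_n\ge\delta\pi_n$.

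### 4.2 Updating Weights

**Other deterministic weights.** Admissibility excludes no sequence that learns.

**Proposition 1.** *Assume (M). If the weights are deterministic, lie in $(0,1]$, and $D(q_n)\to0$ in probability, then they are admissible.*

**Belief-dependent weights.** The restriction to deterministic weights does matter. An agent who reacts more when her belief is extreme can undo first impressions quickly and still be cautious afterwards.

**Proposition 2.** *Suppose $V$ has a unique maximizer, and that it has full support. Let*

$$\gamma_n=\min\Big\{\frac1{\sqrt n},\ \frac{(1+\max_\theta|\log q_{n-1,\theta}|)^2}{n}\Big\}.$$

*Then for each tolerance there is $c>0$ such that $\pi_n\le e^{-cn}$ for all large $n$.*

These weights do not depend on $p^*$, and they always lie between $1/n$ and $1/\sqrt n$. The proposition covers Example 2 and every two-candidate problem satisfying (M). We do not know whether a comparably simple rule works when the maximizers lie on the boundary or form a continuum.

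## 5 Literature

Epstein, Noor and Sandroni (2010) study (C-Bay) in correctly specified models. In statistics the rule is the quasi-Bayes procedure of Smith and Makov (1978), or the predictive recursion of Newton (2002). Martin and Tokdar (2009) prove convergence to the best mixture under misspecification. For identified finite mixtures with an interior optimum, Martin (2012) obtains almost sure rates that approach $n^{-1/2}$ as the weights approach $1/n$. Those rates describe typical histories, whereas ours are determined by rare ones. From BFR we take the setting, the Lyapunov identity used in Lemma 4, and the description of rest points as constrained maximizers.

Large deviations for stochastic approximation with decreasing steps go back to Kushner (1984) and Dupuis and Kushner (1985). Hult et al. (2025) prove a general principle for a recursion that is restarted at a fixed state in period $n$ and run for bounded total weight. The term $1/\gamma_n$ in Theorem 2 corresponds to the speed in that theory, and we do not regard the first half of Corollary 1 as surprising. For strongly convex stochastic gradient descent, steps of order $1/n$ do give exponential tails (Bajovic, Jakovetic and Kar, 2023). What is new here, to our knowledge, is the term governed by $R$, the bound over all weight sequences, and the matching weights.

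The idea that large early multiplicative steps are hard to undo with small later ones appears in adversarial online learning. See Orabona and Pál (2018), and Orseau, Lattimore and Legg (2017), who add a correction to (C-Bay) when the weights vary. Recovery paths are analogues of the inverse scale space flow of Burger et al. (2013) and of the saddle-to-saddle limit of Pesme and Flammarion (2023). Both concern deterministic least-squares problems. The exponential supermartingale in Lemma 4 follows Hajek (1982).

Comparing learners by the decay of their mistakes follows Moscarini and Smith (2002) and Frick, Iijima and Ishii (2024). Their acts depend on the state and ours on the outcome. Che, Li and Luo (2026) find subexponential losses for a minimax-regret learner. In their model the cause is caution about nearly uninformative signals.

## 6 Proofs

### 6.1 Proofs of Theorems 1 and 2

Lemma 1 describes recovery paths, and Lemma 2 obtains them as limits of the rescaled process. Lemma 3 treats recent impressions. Lemma 4 shows that a small error rarely becomes large again. Lemma 5 treats first impressions. We then prove Theorem 2, and Theorem 1 last.

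**Lemma 1.** *Let $a$ be the recovery path from $b\in\mathcal B$.*

*(a) The path has finitely many legs, and $a(t)\in t\mathcal B$ for all $t\ge1$. Moreover, $\bar p_{A(a(t))}=\bar p$ if and only if $t\ge\tau(b)$.*

*(b) Let $\tilde a:[1,s]\to\mathbb R^X$ be Lipschitz, with $\tilde a(1)=b$, $\tilde a(t)\in t\mathcal B$ for all $t$, and derivative $w_{A(\tilde a(t))}$ almost everywhere. Then $\tilde a=a$ on $[1,s]$.*

*(c) $1<R\le1/(1-e^{-\varepsilon_0})$.*

**Proof.** (a) Suppose $a(t_j)\in t_j\mathcal B$, and pick $\lambda\in\Delta(A_j)$ with $p_\lambda=\bar p_{A_j}$. On leg $j$, the deficit $z_\theta$ has slope $1-\langle p_\theta,w_{A_j}\rangle$. By (1), this slope is nonnegative on $A_j$ and zero on $\operatorname{supp}\lambda$. Deficits outside $A_j$ are positive at $t_j$. Hence $t_{j+1}>t_j$, and $a(t)\in t\mathcal B$ along the leg.

For $t\in[t_j,t_{j+1})$ we have $\operatorname{supp}\lambda\subseteq A(a(t))\subseteq A_j$, so $\bar p_{A(a(t))}=\bar p_{A_j}$. The leg is infinite exactly when all slopes are nonnegative. By (1), this means $\bar p_{A_j}=\bar p$. Otherwise $A_{j+1}$ contains $\operatorname{supp}\lambda$ and a candidate with negative slope, and (1) gives $V_{A_{j+1}}>V_{A_j}$. This can happen only finitely often.

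(b) Let $t'$ be the largest time such that the paths agree on $[1,t']$, and suppose $t'<s$. Put $A=A(a(t'))$. By continuity, $A(\tilde a(t))\subseteq A$ on a right neighborhood of $t'$. There the function $\langle\bar p_A,\tilde a(t)\rangle-t$ is nonpositive and starts at zero. Its derivative is nonnegative by (2), so it vanishes almost everywhere. The equality case of (2) shows that $\tilde a$ has velocity $w_A$ just after $t'$. By the proof of (a), so does $a$. This contradicts the choice of $t'$.

(c) The function $\langle\bar p,a(t)\rangle-t$ starts at or above $-1$ and stays nonpositive. By (2), its slope is at least $e^{\varepsilon_0}-1$ before $\tau(b)$. This gives the upper bound.

For the lower bound, choose $x$ with $\max_\theta p_\theta(x)>\bar p(x)$, and let $b=e_x/\max_\theta p_\theta(x)$. Every mixture over $A(b)$ gives $x$ probability greater than $\bar p(x)$. So $\bar p_{A(b)}\neq\bar p$ and $\tau(b)>1$. ∎

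Now fix admissible weights and a scale $T>0$. For a given history and $t>0$, put

$$q^T(t)=q_{N(Tt)-1},\qquad x^T(t)=x_{N(Tt)},\qquad a^T(t)=\int_0^t\frac{e_{x^T(y)}}{p_{q^T(y)}}\,dy.$$

Then $a^T$ is $1/\mu$-Lipschitz for the $\ell^1$ norm, and $Ta^T(\Gamma_n/T)=a_n$. By (3), for each fixed $s$,

$$\frac1T\log q^T_\theta(t)=\langle p_\theta,a^T(t)\rangle-t+o(1)\qquad(T\to\infty),\tag{5}$$

uniformly over histories and $t\in(0,s]$.

For $\nu\in\Delta(X)$, define the noise on $[u,v]$ by

$$\Xi^T(\nu;u,v)=\max_{t\in[u,v]}\Big\|\int_u^t\frac{e_{x^T(y)}-\nu}{p_{q^T(y)}}\,dy\Big\|_\infty.$$

Suppose the observations with indices in $(N(Tu),N(Tv)]$ are i.i.d. with law $\nu$ and independent of earlier ones. Up to two boundary terms, each at most $1/(\mu T)$, every coordinate of the integral is a martingale with increments bounded by $\gamma_k/(\mu T)$. For $\delta>0$ and $T\ge4/(\mu\delta)$, the maximal Azuma–Hoeffding inequality gives

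$$\Pr\big(\Xi^T(\nu;u,v)>\delta\big)\le2|X|\exp\Big(-\frac{\mu^2\delta^2T^2}{8\sum_{N(Tu)<k\le N(Tv)}\gamma_k^2}\Big).\tag{6}$$

The sum is at most $Tv+1$, so the bound tends to zero as $T\to\infty$.

The next lemma is deterministic and does not use (M).

**Lemma 2.** *Fix $s>0$. Take $T_i\to\infty$ and one history for each $i$. Along a subsequence, $a^{T_i}$ converges uniformly on $[0,s]$ to a Lipschitz path $a$ with $a(t)\in t\mathcal B$, and the following hold for every $[u,v]\subseteq[0,s]$.*

*(a) If $\Xi^{T_i}(p^*;u,v)\to0$, then $\dot a=w_{A(a)}$ almost everywhere on $[u,v]$. Moreover, $p_{q^{T_i}(\cdot)}\to\bar p_{A(a(\cdot))}$ in Lebesgue measure on $[u,v]$.*

*(b) Let $b\in\mathcal B$ and $\lambda\in\mathbf S$ satisfy $\langle p_\lambda,b\rangle=1$ and $\langle p_\lambda,a(u)\rangle=u$. Put $\nu=bp_\lambda\in\Delta(X)$. If $\Xi^{T_i}(\nu;u,v)\to0$, then $\dot a=b$ almost everywhere on $[u,v]$.*

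**Proof.** Use the Arzelà–Ascoli theorem and weak compactness to extract a subsequence along which $a^{T_i}\to a$ and the measures $dt\,\delta_{q^{T_i}(t)}(dq)$ converge weakly on $[0,s]\times\mathbf S$. The limit has Lebesgue measure as its first marginal, so we may write it as $dt\,\omega_t(dq)$.

Since $1/|\Theta|\le\max_\theta q_\theta\le1$, (5) gives $a(t)\in t\mathcal B$. It also gives $q_\theta^{T_i}(t)\to0$ whenever $z_\theta(t)=t-\langle p_\theta,a(t)\rangle$ is positive. Hence $\iint z_\theta(t)\,q_\theta\,\omega_t(dq)\,dt=0$. So $\omega_t$ is carried by $\Delta(A(a(t)))$ for almost every $t$. Finally, for any $\nu$ with $\Xi^{T_i}(\nu;u,v)\to0$,

$$\dot a(t)=\int\frac{\nu}{p_q}\,\omega_t(dq)\qquad\text{for almost every }t\in[u,v].\tag{7}$$

(a) Take $t\in(u,v)$ at which these conclusions hold, and let $A=A(a(t))$. For $\theta\in A$, the nonnegative function $z_\theta$ vanishes at $t$. Its derivative there is zero, so $\langle p_\theta,\dot a(t)\rangle=1$. Averaging over $A$ and using (7),

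$$\int\langle\bar p_A,p^*/p_q\rangle\,\omega_t(dq)=1.$$

By (2), $p_q=\bar p_A$ for $\omega_t$-almost every $q$. Thus $\dot a(t)=w_A$. It also follows that $p_{q^{T_i}(\cdot)}$ converges weakly in $L^2[u,v]$ to $\bar p_{A(a(\cdot))}$, with convergence of norms. The convergence is therefore strong.

(b) By Jensen's inequality under $\nu$, for every $q$,

$$\langle p_\lambda,\nu/p_q\rangle\ge\frac1{\langle\nu,p_q/p_\lambda\rangle}=\frac1{\langle p_q,b\rangle}\ge1.$$

Equality throughout forces $p_q=p_\lambda$ on the support of $\nu$, and hence $\nu/p_q=b$. The function $\langle p_\lambda,a(t)\rangle-t$ is nonpositive and vanishes at $u$. By (7) it is nondecreasing on $[u,v]$, so it is zero there. Equality therefore holds $dt\,\omega_t(dq)$-almost everywhere, and (7) gives $\dot a=b$. ∎

**Lemma 3.** *There is $K\ge1$, independent of the weights, with the following property. If the weights are deterministic, $0\le j<k\le n$, and*

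$$\Gamma_k-\Gamma_j\ge K(1+\Gamma_n-\Gamma_k),$$

*then $I_n\le\beta(k-j)$.*

**Proof.** By (M), $d=\min_\theta\max_x(p_\theta(x)-\bar p(x))$ is positive. Given $\mathcal F_j$, choose $\theta$ with $q_{j,\theta}\ge1/|\Theta|$ and $x$ with $p_\theta(x)\ge\bar p(x)+d$. Let $A=\{\theta':p_{\theta'}(x)>\bar p(x)\}$. Then $\bar p_A\ne\bar p$, so $D\ge\varepsilon_0$ on $\Delta(A)$.

With conditional probability at least $\mu^{k-j}$, we have $x_{j+1}=\dots=x_k=x$. For $\theta'\notin A$, each such observation, with weight $\gamma$, multiplies $q_{\theta'}/q_\theta$ by

$$\frac{(1-\gamma)p_q(x)+\gamma p_{\theta'}(x)}{(1-\gamma)p_q(x)+\gamma p_\theta(x)}\le1-d\gamma.$$

Each later observation multiplies $q_{\theta'}$ by at most $1+\gamma/\mu$. If $K\ge1/(d\mu)$, it follows that

$$q_n(\Theta\setminus A)\le|\Theta|\,e^{-d(\Gamma_k-\Gamma_j)+(\Gamma_n-\Gamma_k)/\mu}\le|\Theta|e^{-dK}.$$

Since $D$ is uniformly continuous and $\varepsilon<\varepsilon_0$, this forces $D(q_n)>\varepsilon$ once $K$ is large enough. ∎

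**Lemma 4.** *Let the weights be regular and $0<\varepsilon_1<\varepsilon_2<\varepsilon_0$. There is $c>0$ such that, for all large $l$, on the event $D(q_l)\le\varepsilon_1$,*

$$\mathbb P\big(D(q_n)>\varepsilon_2\text{ for some }n\ge l\mid\mathcal F_l\big)\le e^{-c/\gamma_l}.$$

**Proof.** We have $\partial_\theta V(q)=\langle p_\theta,p^*/p_q\rangle$ and $\sum_\theta q_\theta\partial_\theta V(q)=1$. Put $G(q)=\sum_\theta q_\theta(\partial_\theta V(q)-1)^2$ and $\Delta_k=D(q_k)-D(q_{k-1})$. Taylor's formula gives

$$|\Delta_k|\le C\gamma_k,\qquad\mathbb E[\Delta_k\mid\mathcal F_{k-1}]\le-\gamma_kG(q_{k-1})+C\gamma_k^2.$$

If $G(q)=0$, then $p_q=\bar p_{\operatorname{supp}q}$ by (1), so $D(q)\notin(0,\varepsilon_0)$. Hence $G\ge2g$ for some $g>0$ on the compact band $\{\varepsilon_1\le D\le\varepsilon_2\}$. For large $k$, the conditional mean of $\Delta_k$ is at most $-g\gamma_k$ when $q_{k-1}$ is in the band.

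Let $\zeta=\min\{1/C,g/C^2\}$ and fix a large $j$. Recall that $\gamma_k\le\gamma_j$ for $k>j$, and that $e^y\le1+y+y^2$ for $|y|\le1$. It follows that $\exp(\zeta D(q_k)/\gamma_j)$, $k\ge j$, stopped on leaving the band, is a supermartingale.

Suppose $D$ passes from at most $\varepsilon_1$ at time $l$ to above $\varepsilon_2$. For large $l$, there is then a time $j>l$ with $\varepsilon_1<D(q_j)\le(\varepsilon_1+\varepsilon_2)/2$, after which the first exit from the band is through the top. For a given $j$, optional stopping bounds the probability of this event by $e^{-2c/\gamma_j}$, where $c=\zeta(\varepsilon_2-\varepsilon_1)/4$. Finally, for large $l$,

$$\sum_{j>l}e^{-2c/\gamma_j}\le e^{-c/\gamma_l}\sum_{j>l}e^{-c/\gamma_j}\le e^{-c/\gamma_l}.\qquad∎$$

**Lemma 5.** *Let the weights be admissible and $1<r<R$. The following hold for all large $m$.*

*(a) There is $n>m$ with $\Gamma_n\ge r\Gamma_m$ and $\pi_n\ge\mu^m/2$.*

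*(b) If the weights are regular, then $\pi_n\ge\mu^m/2$ for every $n\ge m$ with $\Gamma_n\le r\Gamma_m$.*

**Proof.** Choose $b\in\mathcal B$ and numbers $r<r'<s<\tau(b)$. Choose $\theta_0\in A(b)$ and $\varepsilon'\in(\varepsilon,\varepsilon_0)$, and put $\nu=bp_{\theta_0}$. Under the law $\mathbb Q_m$, let the observations be independent, the first $m$ with law $\nu$ and the rest with law $p^*$. Then $\mathbb P\ge\mu^m\mathbb Q_m$.

Set $T=\Gamma_m$, and let $Z_m$ be the Lebesgue measure of $\{t\in[r',s]:D(q^T(t))\le\varepsilon'\}$. We claim that for each $\xi>0$ there is $\delta>0$ such that, for large $m$,

$$\max\{\Xi^T(\nu;0,1),\ \Xi^T(p^*;1,s)\}\le\delta\quad\Longrightarrow\quad Z_m\le\xi.$$

If not, there are histories, with $m\to\infty$, along which both noise terms vanish and $Z_m>\xi$. Take a limit path $a$. Lemma 2(b), with $\lambda=\delta_{\theta_0}$, gives $a(1)=b$. By Lemmas 2(a) and 1(b), $a$ is the recovery path from $b$ on $[1,s]$. Since $s<\tau(b)$, the functions $D(q^T(\cdot))$ converge in measure there to a function that is at least $\varepsilon_0$. This contradicts $Z_m>\xi$.

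The claim and (6) give $\mathbb E_{\mathbb Q_m}Z_m\to0$. By Fubini's theorem, for large $m$ there is $t\in[r',s]$ such that $n'=N(Tt)-1$ satisfies

$$\mathbb Q_m(D(q_{n'})>\varepsilon')\ge3/4.$$

Also $\Gamma_{n'}\ge r'T-1\ge r\Gamma_m$. This proves (a).

In (b) we have $m\le n\le n'$. After period $m$ the observations have law $p^*$, so Lemma 4 gives

$$\mathbb Q_m\big(D(q_n)\le\varepsilon,\ D(q_{n'})>\varepsilon'\big)\le e^{-c/\gamma_m}\le1/4.$$

Hence $\mathbb Q_m(D(q_n)>\varepsilon)\ge1/2$. ∎

**Proof of Theorem 2.** *Upper bound on $I_n$.* Apply Lemma 3 with $k=n$ and $j=\max\{0,n-\lceil K/\gamma_n\rceil\}$. Its hypothesis holds for large $n$, because the weights are nonincreasing and $\Gamma_n\to\infty$. So $I_n\le\beta\lceil K/\gamma_n\rceil$. Next apply Lemma 5(b) with $1/r=1/R+\eta$ and $m=N(\Gamma_n/r)$. This gives $I_n\le\beta m+\log2$.

*Lower bound on $I_n$.* Put

$$T=\Gamma_n,\qquad\rho=1/R-\eta,\qquad m=N(\rho T),\qquad l=N((1-\eta)T).$$

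We claim that there is $\delta>0$ such that, for large $n$, the inequality $\Xi^T(p^*;\rho,1)\le\delta$ implies $D(q_k)\le\varepsilon/2$ for some $k\in[l,n]$.

If not, take counterexamples with $n\to\infty$ and vanishing noise, and let $a$ be a limit path. By Lemmas 2(a) and 1(b), $t\mapsto a(\rho t)/\rho$ is a recovery path on $[1,1/\rho]$. So $D(q^T(\cdot))\to0$ in measure on $[\rho R,1]$, which contains $[1-\eta/2,1]$. For $t$ in the latter interval and large $n$, the index $N(Tt)-1$ lies in $[l,n]$. This contradiction proves the claim.

Monotonicity gives $m\gamma_m\le\Gamma_m\le T$. Hence $\sum_{m<k\le n}\gamma_k^2\le\gamma_mT\le T^2/m$. Now use (6), and apply Lemma 4 at the first $k\ge l$ with $D(q_k)\le\varepsilon/2$. We obtain

$$\pi_n\le2|X|\,e^{-\mu^2\delta^2m/8}+e^{-c/\gamma_l}.$$

Both $m$ and $1/\gamma_l$ tend to infinity, so the bound follows. ∎

**Proof of Theorem 1.** (i) Set $n_0=n$ and $y_i=1+\Gamma_n-\Gamma_{n_i}$. Let $n_{i+1}$ be the largest $j\ge0$ with $\Gamma_{n_i}-\Gamma_j\ge Ky_i$. Such an index exists when $(K+1)y_i\le1+\Gamma_n$, and then

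$$y_{i+1}\le y_i+Ky_i+1\le(K+2)y_i.$$

Since $y_0=1$, we obtain at least $J=\lfloor\log\Gamma_n/\log(K+2)\rfloor$ disjoint blocks $(n_{i+1},n_i]$. Each satisfies the hypothesis of Lemma 3, and one contains at most $n/J$ periods. Thus $I_n\le\beta n/J$.

(ii) We may assume $\ell<\infty$. Fix $L>\max\{\ell,0\}$, and put $\varphi(n)=ne^{-L\sqrt{\log n}}$. For large $n$, $\varphi$ is increasing and $I_n\ge\varphi(n)$.

*The total weight cannot grow fast.* Cut $(n,2n]$ into consecutive blocks of weight in $[K,K+1)$ and a remainder of weight below $K$. For a full block $(j,k]$, Lemma 3 at horizon $k$ gives $\beta(k-j)\ge I_k\ge\varphi(n)$. There are thus at most $\beta n/\varphi(n)$ full blocks, and

$$\Gamma_{2n}-\Gamma_n\le(K+1)\big(1+\beta e^{L\sqrt{\log n}}\big).$$

Summing over powers of two gives $\Gamma_n=O(e^{L\sqrt{\log n}}\log n)$. Hence $\sigma\le L$.

*The total weight cannot grow slowly.* Fix $r\in(1,R)$. Starting from a large $m_0$, iterate Lemma 5(a). This gives $m_0<m_1<\cdots$ with

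$$\Gamma_{m_{j+1}}\ge r\,\Gamma_{m_j},\qquad\varphi(m_{j+1})\le I_{m_{j+1}}\le\beta m_j+\log2.$$

Put $u_j=\sqrt{\log m_j}$. Taking logarithms in the second inequality gives $(u_{j+1}-L/2)^2\le u_j^2+C$. Since $u_j\to\infty$, we get $u_{j+1}\le u_j+L/2+o(1)$, and so $u_j\le(L/2+o(1))j$. The first inequality gives $\log\Gamma_{m_j}\ge j\log r$. Therefore $\sigma\ge2\log r/L$.

Letting $r\uparrow R$, we conclude that $0<\sigma<\infty$ and $L\ge\max\{\sigma,2\log R/\sigma\}$. This maximum is positive and $L>\max\{\ell,0\}$ was arbitrary, so the same bound holds for $\ell$. The two terms in the maximum have product $2\log R$, which gives the second inequality of (ii).

(iii) The function $\sigma\sqrt y-y$ is nonnegative on $[0,\sigma^2]$ and decreasing afterwards. So the weights (4) are nonincreasing. They eventually lie between $1/n$ and $1/\sqrt n$, so they are regular. With $u=\sqrt{\log n}$, comparison with an integral gives $\Gamma_n\sim(2u/\sigma)e^{\sigma u}$. The growth index is therefore $\sigma$.

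Fix $\rho\in(0,1)$, and put $m=N(\rho\Gamma_n)$ and $v=\sqrt{\log m}$. From $\Gamma_m\sim\rho\Gamma_n$ we get

$$\sigma(u-v)+\log(u/v)\to\log(1/\rho).$$

Since $u\ge v\to\infty$, it follows that $u-v\to\log(1/\rho)/\sigma$. Hence

$$\frac{\log(n/m)}{u}\to\frac{2\log(1/\rho)}\sigma,\qquad\frac{\log(n\gamma_m)}u\to\sigma+\frac{2\log(1/\rho)}\sigma,\qquad\frac{\log(n\gamma_n)}u\to\sigma.$$

Insert these limits in Theorem 2, with $\rho=1/R\pm\eta$ and $\rho=1-\eta$, and let $\eta\downarrow0$. ∎

### 6.2 Proof of Theorem 3

*The conservative agent.* The distributions under which $f^*$ is optimal form a closed convex set. By nontriviality, this set misses a neighborhood $O$ of some vertex $p_{\theta_0}$ of $\operatorname{co}\mathcal P$. Some linear functional is maximized over $\operatorname{co}\mathcal P$ only at this vertex. Adding a constant and rescaling, we obtain $b\in\mathcal B$ and $d'>0$ with

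$$\langle p_{\theta_0},b\rangle=1,\qquad\langle p_\theta,b\rangle\le1-d'\quad\text{whenever }p_\theta\ne p_{\theta_0}.$$

Choose $h\in(0,1)$ with $d'(1-h)>h/\mu$. Put $u_i=1-h^i$ for $i\ge1$, $T=\Gamma_n$ and $\nu=bp_{\theta_0}$. Under $\mathbb Q_{n,i}$, let the observations be independent, with law $\nu$ in the block $(N(Tu_i),N(Tu_{i+1})]$ and law $p^*$ elsewhere.

Fix $i$. Consider histories, with $n\to\infty$, along which $\Xi^T(p^*;0,u_i)$ and $\Xi^T(\nu;u_i,u_{i+1})$ vanish. Let $a$ be a limit path. Lemma 2(b), applied to $\mathbf 1\in\mathcal B$ and a belief $\lambda$ with $p_\lambda=p^*$, gives $a(u_i)=u_i\mathbf 1$. Applied to $b$ and $\delta_{\theta_0}$, it then gives

$$a(u_{i+1})=u_i\mathbf 1+h^i(1-h)\,b.$$

Deficits fall at rate at most $1/\mu$. So, whenever $p_\theta\ne p_{\theta_0}$,

$$z_\theta(1)\ge h^i\big(d'(1-h)-h/\mu\big)>0.$$

By (3), $p_{q_n}\to p_{\theta_0}$ along these histories. Hence there is $\delta>0$ such that $p_{q_n}\in O$ whenever $n$ is large and both noise terms are at most $\delta$. By (6), $\mathbb Q_{n,i}(p_{q_n}\in O)\to1$.

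Now fix $J$. The blocks $i=1,\dots,J$ are disjoint, so one contains at most $n/J$ periods. Therefore $\mathbb P(p_{q_n}\in O)\ge\mu^{n/J}/2$ for large $n$. On this event the agent's loss is at least a positive constant. As $J$ is arbitrary and $W_n$ is bounded, $n^{-1}\log W_n\to0$.

*The Bayesian.* The argument is standard. Let $\Pi$ be the prior, $\hat p_n$ the empirical distribution, and $\mathrm{KL}(p)=\langle p^*,\log(p^*/p)\rangle$. Fix $\delta>0$. By Hoeffding's inequality, $\|\hat p_n-p^*\|_1\le\delta/\beta$ outside an event of exponentially small probability. In that case,

$$|\langle\hat p_n,\log(p^*/p)\rangle-\mathrm{KL}(p)|\le\delta\qquad\text{for all }p\in\operatorname{co}\mathcal P.$$

The posterior probability of $\{\mathrm{KL}>4\delta\}$ is then at most $e^{-\delta n}/\Pi(\mathrm{KL}<\delta)$. For small $\delta$ and large $n$, the posterior mean is so close to $p^*$ that $f^*$ is the only optimal act. ∎

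### 6.3 Proof of Proposition 1

Convergence of $D(q_n)$ to zero in probability means that $p_{q_n}\to\bar p$ in probability. If $q_{n-1}=q$ and $x_n=x$, then

$$p_{q_n}(x)-p_q(x)=\frac{\gamma_n}{p_q(x)}\sum_\theta q_\theta\big(p_\theta(x)-p_q(x)\big)^2.\tag{8}$$

Let $d$ be as in Lemma 3. If $\|p_q-\bar p\|_2\le d/2$, then $\sum_\theta q_\theta\|p_\theta-p_q\|_2^2\ge d^2/4$. By (8), with conditional probability at least $\mu$ the prediction then moves by at least $\gamma_nd^2/(4|X|)$. Convergence in probability therefore requires $\gamma_n\to0$.

Suppose next that $\sum\gamma_n<\infty$. Choose $x$ such that $p_{q_0}(x)\ge\bar p(x)$ and $\theta\mapsto p_\theta(x)$ is not constant. If $p_{q_0}\ne\bar p$, any $x$ with $p_{q_0}(x)>\bar p(x)$ will do. Otherwise such an $x$ exists by (M). By (8), there is $\delta>0$ such that $p_{q_m}(x)\ge\bar p(x)+2\delta$ for all $m\ge1$ along the history $x,x,\dots$

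Take $m$ with $\sum_{k>m}\gamma_k\le\delta$. Period $k$ changes the predicted probability of $x$ by at most $\gamma_k$. So with probability at least $\mu^m$ we have $p_{q_n}(x)\ge\bar p(x)+\delta$ for all $n\ge m$. This contradicts convergence in probability. ∎

### 6.4 Proof of Proposition 2

Let $q^*$ be the maximizer. Put $U(q)=\sum_\theta q_\theta^*\log(q_\theta^*/q_\theta)\ge0$ and $U_k=U(q_k)$. Since $q^*$ has full support, $1+U(q)$ and $1+\max_\theta|\log q_\theta|$ are within constant factors of each other. By Taylor's formula and (2),

$$|U_k-U_{k-1}|\le C\gamma_k,\qquad\mathbb E[U_k-U_{k-1}\mid\mathcal F_{k-1}]\le-\gamma_kD(q_{k-1})+C\gamma_k^2.$$

Choose $\xi\in(0,1)$ such that $U\le3\xi$ implies $D\le\varepsilon$. By uniqueness of $q^*$, there is $g>0$ with $D\ge2g$ on $\{U>\xi\}$. For large $k$, the conditional mean above is thus at most $-g\gamma_k$ when $U_{k-1}>\xi$.

Let $\eta\in(0,1)$, to be chosen below. Given $n$, put $m=\lceil\eta^2n\rceil$ and define the increasing concave function

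$$\Phi(y)=\eta n\,\frac y{1+y}+\sqrt n\,y.$$

The definition of the weights gives, for $m<k\le n$,

$$c_1\min\{1,\eta n/k\}\le\Phi'(U_{k-1})\,\gamma_k\le C_1/\eta,$$

where $c_1,C_1>0$ do not depend on $\eta$ or $n$. The martingale differences

$$Y_k=\Phi'(U_{k-1})\big(U_k-\mathbb E[U_k\mid\mathcal F_{k-1}]\big)$$

are therefore bounded independently of $n$. Put $\delta=\eta\xi/12$. By the maximal Azuma–Hoeffding inequality, outside an event of exponentially small probability, $\sum_{j<k\le n}Y_k\le\delta n$ for all $j\in[m,n]$. We work outside that event.

If $j\in[m,n]$ and $U_j,\dots,U_{n-1}$ all exceed $\xi$, concavity gives

$$\Phi(U_n)\le\Phi(U_j)+\delta n-gc_1\sum_{j<k\le n}\min\{1,\eta n/k\}.\tag{9}$$

Because $\gamma_k\le k^{-1/2}$, we have $U_m\le U_0+2C\sqrt m$. So $\Phi(U_m)\le C_2\eta n$ for large $n$, with $C_2$ independent of $\eta$. For $j=m$ and large $n$, the sum in (9) is at least $\frac12\eta n\log(1/\eta)$. Choose $\eta$ such that $\frac12gc_1\log(1/\eta)>C_2+1$. Then (9) with $j=m$ would give $\Phi(U_n)<0$, which is impossible.

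Hence there is a last index $j-1\in[m,n-1]$ with $U_{j-1}\le\xi$. For large $n$ we have $U_j\le2\xi$, and (9) gives

$$\Phi(U_n)\le\Phi(2\xi)+\delta n\le\Phi(3\xi).$$

Thus $U_n\le3\xi$ and $D(q_n)\le\varepsilon$. ∎
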